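# A Square-Root Law for Exponentially Rescaled Gaussian Kernel Classifiers on Piecewise Polynomial Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** The data-adaptive kernel-penalized support vector machine (SVM) learns one Gaussian kernel weight per feature and rescales the kernel by an exponential factor built from a first-stage decision function $D$. We ask how much such a rescaling can gain. We consider standard Gaussian features and labels given by a polynomial curve of degree $m$ in one of $p^{o(1)}$ random planes of $\mathbb R^p$, with the plane chosen by one further feature. The weights and all coefficients may be chosen with full knowledge of the sample and the target, provided that both stages use the same weights. Without rescaling, the threshold sample size for vanishing classification error is $p^{m+o(1)}$. With the factor $e^{-\kappa|D|}$ it is $p^{\lceil m/2\rceil+o(1)}$. If the logarithm of the factor may be any polynomial of degree $s$ in the kernel values, the exponent is exactly $\lceil m/(s+1)\rceil$. The gain depends on the intercept: without it, no positive factor changes the exponent $m$. The lower bounds need no norm or margin constraint. The matching classifiers are constructed directly and are not claimed to be outputs of hinge-loss training.

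**Keywords:** classification; conformal transformation; data-adaptive kernel; feature weights; lower bound; support vector machine

## 1. Introduction

A kernel classifier is assembled from kernel functions centred at its training points. The sample size therefore limits the boundaries that it can express, and in high dimensions this limit is often more severe than the statistical one. A common response is to adapt the kernel to the data.

Two kinds of adaptation are widely used with the Gaussian kernel. The first learns a weight for each feature [1]. The second, due to Amari and Wu [2], replaces $K(\mathbf x,\mathbf z)$ by $c(\mathbf x)K(\mathbf x,\mathbf z)c(\mathbf z)$, where $c>0$ comes from a preliminary classifier; see also [3,4]. Liu, Zhao and He [5] combine the two. They report gains on imbalanced data and suggest that the method may remain effective in very high dimensions. They do not determine how large the gain can be.

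Lower bounds are available for non-adaptive kernels. With $n\le p^{k+1-\varepsilon}$ observations, rotation-invariant kernel regression on the sphere does no better than a polynomial of degree $k$ [6]. Related squared-loss bounds cover other distributions and bandwidths [7], the whole span of the sample-centred kernel functions [8], and general feature maps [9]. For classification, Ref. [10] bounds the number of Gaussian centres needed to reproduce certain labelings exactly, and Ref. [9] explains why strong bounds on the error probability are harder to obtain.

These results do not apply to the method of [5], for three reasons. Learned weights depend on the target. A squared-loss bound does not survive rescaling, because $c=1/|f|$ turns any $f$ with the correct sign into a perfect fit. Finally, with an intercept, the rescaled classifier is no longer the sign of a kernel expansion.

In this paper, we find the exact sample-size exponent for a family of problems with Gaussian features and piecewise polynomial boundaries. Our contribution has two parts. First, we prove a lower bound on the classification error that holds simultaneously for all weights, all coefficients, and all factors whose logarithm is a polynomial of degree $s$ in the kernel values. Second, we construct classifiers that attain it. For the factor $e^{-\kappa|D|}$, with the same weights in both stages, the exponent drops from $m$ to $\lceil m/2\rceil$ and no further. We know of no earlier sample-size lower bound for conformally rescaled kernels.

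Section 2 defines the classifiers and the problems. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Notation and Framework

Write a feature vector as $\mathbf x=(x_0,\bar{\mathbf x})$ with $\bar{\mathbf x}=(x_1,\dots,x_p)$. Given training points $\mathbf x_1,\dots,\mathbf x_n$ and weights $\mathbf w$, put $\theta_j=w_j^2$ and

$$K_i(\mathbf x)=\exp\Big\{-\sum_{j=0}^p\theta_j(x_j-x_{ij})^2\Big\}.$$

### 2.1. Data-Adaptive Kernel Classifiers

The decision function of [5] has the form

$$c(\mathbf x)f(\mathbf x)+b,\qquad c(\mathbf x)=e^{-|D(\mathbf x)|\,k_M(\mathbf x)}.\tag{1}$$

Here $f$ is a linear combination of the $K_i$, and $D$ is such a combination plus a constant. The function $k_M$ is the average of $2-2K_i$ over the points of the opposite class that satisfy $2-2K_i<M$. We take both stages to use the same weights, as they do at a fixed point of the iteration in [5].

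**Definition 1.** *A score of order $s$ is a function $e^{-G}f+b$, where $f$ is a linear form in $K_1,\dots,K_n$, $G$ is a polynomial of degree at most $s$ in $K_1,\dots,K_n$, and $b\in\mathbb R$. A classifier of order $s$ is a $\{\pm1\}$-valued function of the signs of three such scores with common weights.*

The definition covers the following cases of (1).

1. If $c\equiv1$, or if $b=0$ and $c$ is any positive function, the classifier has order 0.
2. If $k_M$ is a constant $\kappa$, it has order 1. The three scores are $D$ and $e^{\mp\kappa D}f+b$.
3. If $M\ge2$, then $k_M$ is affine in the $K_i$ for each class. When the unknown label of a test point is replaced by the sign of $D$, the classifier has order 2. The factor $e^{-\kappa D^2}$ of [4] also has order 2.

Some restriction on $c$ is necessary when $b\ne0$. Indeed, $f=K_1$, $b=-1$ and $c=2^{y}/K_1$ reproduce any labeling $y$.

### 2.2. A Family of Classification Problems

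Let $R:\mathbb R\to\mathbb R$ be a fixed real analytic function, and put $\Omega=\{(t,v):v>R(t)\}$. Let

$$L=\big\lceil e^{\sqrt{\log p}}\big\rceil=p^{o(1)},$$

and divide $\mathbb R$ into intervals $\mathcal I_1,\dots,\mathcal I_L$ of equal standard Gaussian probability. Draw independent, uniformly distributed $p\times2$ matrices $U_1,\dots,U_L$ with orthonormal columns, which we call frames. For $\mathbf x\sim N(0,I_{p+1})$ with $x_0\in\mathcal I_a$, set

$$y(\mathbf x)=+1\ \text{ if }U_a^T\bar{\mathbf x}\in\Omega,\qquad y(\mathbf x)=-1\ \text{ otherwise}.\tag{2}$$

The Bayes error is zero. The constant term of $R$ can be used to set any fixed level of imbalance.

The training points are independent copies of $\mathbf x$, independent of the frames. Let $\mathrm{err}_s$ be the infimum of the misclassification probability over all weights and all classifiers of order $s$. The infimum is taken after the sample and the frames are known. A lower bound on it therefore holds for every loss, penalty, tuning rule and optimization algorithm.

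## 3. Limits of Data-Adaptive Kernel Classifiers

All statements concern model (2) as $p\to\infty$, with $R$, $k$, $s$ and $\varepsilon\in(0,1)$ fixed.

### 3.1. A General Lower Bound

**Theorem 1.** *Let $k,s\ge0$ be integers. Suppose that no non-zero function on $\mathbb R^2$ of either of the following forms vanishes on the whole graph of $R$:*

*(i) a polynomial of degree at most $(s+1)k$;*

*(ii) $P^2e^{-2Q}-1$, where $P$ and $Q$ are polynomials of degrees at most $k$ and $sk$.*

*Then there is $c_0>0$ such that $\Pr(\mathrm{err}_s\ge c_0)\to1$ whenever $n\le p^{k+1-\varepsilon}$.*

The main difficulty is cancellation. On a typical target plane, $f$ and $G$ behave like polynomials of degrees $k$ and $sk$. However, $e^{-G}f+b$ can be far smaller than the errors in these approximations. We therefore work with $\nabla f-f\nabla G$, which contains no exponential of $G$, and we measure all errors relative to the residual itself.

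Removing an exponential by differentiation is standard in Khovanskii's theory [11]. The comparison of derivatives with values extends an inequality of Kane [12] and of Kelley and Meka [13]. Diakonikolas, Kane, Liu and Pittas [14] combined that inequality with a random direction, for a fixed polynomial. Here the function is chosen after the direction, so we add a dimension count in the spirit of [6,9]. Selecting the frame by a feature resembles the addressing device of Krause and Pudlák [15].

### 3.2. The Exact Exponent

**Theorem 2.** *Let $R$ be a polynomial of degree $m\ge1$, let $s\ge0$, and put $k^*=\lceil m/(s+1)\rceil$.*

*(a) If $n\le p^{k^*-\varepsilon}$, then $\Pr(\mathrm{err}_s\ge c_0)\to1$ for some $c_0>0$.*

*(b) If $n\ge p^{k^*+\varepsilon}$, then $\mathrm{err}_s\to0$ in probability, and the sign of a single score suffices. For $s=1$, this remains true for decision functions $e^{-\kappa|D|}f+b$, with any prescribed $\kappa>0$.*

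**Remark 1.** For polynomial $R$, the labelings (2) form a class of VC dimension $O(Lp)$, by fact (F2) in Appendix A. Empirical risk minimization over the frames thus has vanishing error once $n\ge p^{1+\varepsilon}$ [16]. The construction in (b) works for any frames, including the estimated ones. Hence $k^*$ is also the exact sample-size exponent for learning rules, of unrestricted running time, whose output has order $s$.

**Remark 2.** Several frames are used because learned weights can store a direction. For example, weights supported on $\{j:u_jx_{1j}>0\}$ make the weighted first centre correlate with a given vector $\mathbf u$. Lemma A2 shows that $p$ weights can do this for only a vanishing fraction of the $L$ frames.

## 4. Examples

### 4.1. Polynomial Boundaries

A monic polynomial of degree $2k$ can be written as $R=P^2+R_0$ with $\deg P=k$ and $\deg R_0<k$. Take

$$f=e\,(1+uP),\qquad D=1+uP-\tfrac12u^2(v-R_0).$$

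Both have degree at most $k$. As $u\to0$,

$$e^{-|D|}f-1=\tfrac12u^2\{v-R(t)\}+O(u^3).$$

The terms of orders zero and one cancel, and the remaining term contains a square. This cancellation is the source of the gain. Table 1 lists the consequences of Theorem 2.

**Table 1.** Sample-size exponents in model (2) for a boundary of degree $m$, with arbitrary common weights and coefficients.

| Decision function | Order | Exponent |
|---|---|---|
| $f+b$ | 0 | $m$ |
| $cf$, with any positive $c$ | 0 | $m$ |
| $e^{-\kappa\lvert D\rvert}f+b$ | 1 | $\lceil m/2\rceil$ |
| Case 3 of Section 2.1 | 2 | at least $\lceil m/3\rceil$ |

### 4.2. A Transcendental Boundary

Outside the class of polynomial boundaries, the gain can exceed every power.

**Theorem 3.** *Let $R(t)=e^t$. If $n\ge p^{1+\varepsilon}$, then $\mathrm{err}_1\to0$ in probability, and decision functions $e^{-\kappa|D|}f+b$ suffice. For every fixed $A$, there is $c_0>0$ such that $\Pr(\mathrm{err}_0\ge c_0)\to1$ whenever $n\le p^A$.*

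## 5. Concluding Remarks

For polynomial boundaries in model (2), rescaling by $e^{-\kappa|D|}$ halves the sample-size exponent, up to rounding. No choice of feature weights or penalty improves on this, and the gain disappears without an intercept.

Our results leave several cases open. When $b\ne0$, they do not cover the local averages $k_M$ with $M<2$, or different weights in the two stages. We do not know whether Theorem 2(a) holds with a single frame. The matching classifiers use nearly flat kernels and large coefficients, and we have not shown that two-stage hinge-loss training finds them.

## Appendix A. Proof of Lemmas and Theorems

We use four standard facts.

- **(F1)** For a log-concave probability measure and a non-zero polynomial $T$ of degree at most $N$, $\Pr(|T|\le\tau^N\|T\|_{L^2})\le CN\tau$ [17].
- **(F2)** A family of $N\ge q$ polynomials of degree at most $N'$ in $q$ variables has at most $(CNN'/q)^q$ sign patterns, zeros included [18,19].
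- **(F3)** A function of a uniform $p\times2$ frame that is 1-Lipschitz in the Frobenius norm exceeds its mean by $u$ with probability at most $Ce^{-pu^2/C}$ [20].
- **(F4)** On a unit disc, $\sup\|\nabla T\|\le N^2\sup|T|$ for polynomials of degree at most $N$ [21].

In Appendices A.1–A.6, $n\le p^{k+1-\varepsilon}$ and $p$ is large. Constants may depend on $R,k,s,\varepsilon$. Tensor norms are Frobenius norms. Put

$$\ell=\log p,\quad h=(s+1)k,\quad d=\lfloor L^{1/(40(h+2))}\rfloor,\quad\Lambda=d^{10},\quad\delta=L^{-1/4}.$$

Then $d=p^{o(1)}$ exceeds every power of $\ell$, and $\delta\le\Lambda^{-h-2}$.

### Appendix A.1. The Training Points

Let $\mathcal N=\{\nu\in\mathbb N^n:1\le|\nu|\le s+1\}$ and $K^\nu=\prod_iK_i^{\nu_i}$. For a test point $\mathbf x$, put $z_i=\bar{\mathbf x}_i-\bar{\mathbf x}$ and $z_\nu=\sum_i\nu_iz_i$. Let $p_0=\lceil p/\ell^2\rceil$.

**Lemma A1.** *There is $r=O(\ell)$ such that the following hold with probability $1-o(1)$ over the sample and the test point.*

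*(a) All coordinates of these points are at most $\ell$ in modulus, and $p^{-C}\le|z_{\nu j}|\le\ell$ for all $\nu\in\mathcal N$ and all $j$.*

*(b) $\|(z_\nu-z_\mu)_B\|\ge\sqrt p\,\ell^{-5}$ for all distinct $\nu,\mu\in\mathcal N\cup\{0\}$ and all sets $B$ of $p_0$ coordinates.*

*(c) For every set $J$ of $r$ coordinates and all real numbers $c_\nu$,*

$$\max_{I\subseteq J}\Big|\sum_{\nu\in\mathcal N}c_\nu\prod_{j\in I}z_{\nu j}\Big|\ge e^{-\ell^4}\max_\nu|c_\nu|.$$

**Proof.** We have $|\mathcal N|\le p^C$. The coordinates of $z_\nu-z_\mu$ are independent centred Gaussians with variance in $[1,C]$, so a union bound gives (a). Except with probability $e^{-p_0/C}$, fewer than $p_0/2$ of these coordinates have modulus below $\ell^{-3}$. This gives (b).

For (c), choose $r_0=\Theta(\ell)$ with $2^{r_0}>|\mathcal N|+1$, and put $r=(s+1)r_0$. Fix a set $J'$ of $r_0$ coordinates, $\nu\in\mathcal N$, and $i$ with $\nu_i>0$. Condition on all points except $\mathbf x_i$. By counting dimensions, some non-zero multilinear polynomial $T$ in the coordinates $J'$ vanishes at every $z_\mu$ with $\mu\in\mathcal N\cup\{0\}$ and $\mu_i=0$.

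Normalize $T$ so that $T(z_\nu)$, a multilinear polynomial in $\mathbf x_i$, has unit $L^2$ norm. On the event (a), the coefficients of $T$ are at most $e^{O(\ell^2)}$. Apply (F1) with $\tau=p^{-2r_0}$ to each of the at most $p^{r_0+C}$ triples $(J',\nu,i)$. With probability $1-o(1)$, all of them satisfy $|T(z_\nu)|\ge e^{-O(\ell^3)}$. Put $T_{J',\nu,i}=T/T(z_\nu)$.

Split $J$ into blocks $J_1,\dots,J_{s+1}$ of size $r_0$. Define $H_0=1$ and, for some $i$ with $\nu_i>0$,

$$H_\nu(z)=T_{J_{|\nu|},\nu,i}(z)\,H_{\nu-\mathbf e_i}(z-z_i).$$

By induction, $H_\nu$ is multilinear with coefficients at most $e^{O(\ell^3)}$. Moreover, $H_\nu(z_\nu)=1$, and $H_\nu(z_\mu)=0$ unless $\mu\ge\nu$ componentwise. If $\Gamma$ is the left side of (c), expanding $\sum_\mu c_\mu H_\nu(z_\mu)$ gives

$$|c_\nu|\le e^{O(\ell^3)}\Big(\Gamma+\max_{|\mu|>|\nu|}|c_\mu|\Big).$$

Downward induction over the $s+1$ values of $|\nu|$ proves (c). □

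### Appendix A.2. The Weights and the Frames

Given the weights, let $B$ index the $p_0$ largest of $\theta_1,\dots,\theta_p$. Put $\theta_*=\min_{j\in B}\theta_j$ and $\sigma=\theta_*\sqrt p$. Set $\tau_j=\theta_*/\theta_j$ if $\theta_j>\theta_*$, and $\tau_j=1$ otherwise. Thus $\theta_j\tau_j\le\theta_*$, with equality on $B$.

Write the test point as $x_j=x_j^\circ+\tau_j\zeta_j$, where $\zeta\sim N(0,I_p)$ and the variables $x^\circ_j\sim N(0,1-\tau_j^2)$ are independent. Then $K_i=\gamma_ie^{E_i(\zeta)}$, where $\gamma_i>0$ does not depend on $\zeta$ and

$$E_i=\sum_{j=1}^p\big\{2\theta_j\tau_j(x_{ij}-x_j^\circ)\zeta_j-\theta_j\tau_j^2(\zeta_j^2-1)\big\},\qquad\partial_jE_i=2\theta_j\tau_jz_{ij}.\tag{A1}$$

Derivatives are taken in $\zeta$. Apart from the sample, the functions $E_i$ depend only on

$$\omega=(\theta_j\tau_j,\ \theta_j\tau_j^2,\ x_j^\circ)_{j\le p}\in\mathbb R^{3p}.$$

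Let $e_d$ be the Taylor polynomial of degree $d$ of the exponential function, and put $\tilde K_i=\gamma_ie_d(E_i)$.

For $k+1\le N\le h+1$, let $W_N(\omega,\zeta)\subseteq(\mathbb R^p)^{\otimes N}$ be spanned by the tensors $\nabla^{N'}e_d(E_i)\otimes T$ and the permutations of their slots. Here $i\le n$, $k+1\le N'\le N$, and $T$ is arbitrary. Then

$$\dim W_N\le Cnp^{N-k-1}\le Cp^{N-\varepsilon}.$$

For a tensor $T$ of order $N$, write $T[U]=(U^{\otimes N})^TT$. Call a frame $U$ *good* at $(\omega,\zeta)$ if $\|T[U]\|\le\delta\|T\|$ for all $T$ in each space $W_N$ and in each line $\mathbb R\nabla E_i$.

**Lemma A2.** *Fix the sample. With probability $1-o(1)$ over the frames, the following holds for every $\omega\in\mathbb R^{3p}$. For uniform $a$ and Gaussian $\zeta$, the frame $U_a$ is good at $(\omega,\zeta)$ with probability at least $1-2\delta$.*

**Proof.** Let $\Pi$ be a fixed symmetric matrix on $(\mathbb R^p)^{\otimes N}$ with operator norm at most 1 and rank $O(p^{N-\varepsilon})$. Put $\phi(U)=\|\Pi U^{\otimes N}\|$.

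Each entry of $U^{\otimes N}$ has second moment $O(p^{-N})$. In each of its $2^N$ columns, the entries with a repeated row index therefore have total second moment $O(1/p)$. Two of the other entries are orthogonal in $L^2$ unless they have the same set of row indices, because the law of $U$ is invariant under sign changes of rows. Their second-moment matrix thus has operator norm $O(p^{-N})$. Hence $\mathbb E\phi^2=O(p^{-\varepsilon})$. Since $\phi$ is $O(1)$-Lipschitz, (F3) gives

$$\Pr(\phi>\delta/2)\le e^{-p\delta^2/C}.\tag{A2}$$

Now fix $\zeta$. Each of the $n+O(1)$ spaces is the column space of a matrix $V(\omega)$ of size $p^{O(1)}$, whose entries are polynomials of degree $O(d)$. Its orthogonal projection is the limit, as $u\to0$, of

$$\Pi(\omega,u)=V(V^TV+u^2I)^{-1}V^T.$$

The bound (A2) applies to these matrices. Compare all their entries with all multiples of $p^{-h-2}$ in $[-1,1]$. The outcomes are the signs of $p^{O(1)}$ polynomials of degree $p^{O(1)}$ in $(\omega,u)$. By (F2), there are at most $e^{Cp\ell}$ patterns. Parameters with the same pattern give matrices within $1/p$ in operator norm.

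Choose one representative of each pattern. For a given representative, the probability that at least $\delta L$ frames have $\phi>\delta/2$ for one of its matrices is at most $2^Le^{-p\delta^3L/C}$. Since $\delta^3L=L^{1/4}\gg\ell$, we can take a union bound over the patterns. Except with probability $e^{-p}$, at most $\delta L$ frames fail to be good for any one $\omega$. Fubini's theorem and Markov's inequality, applied to $\zeta$, finish the proof. □

### Appendix A.3. Derivatives Relative to Values

The second assertion below is due to [12,13]. The first follows by adapting Kane's circle argument.

**Lemma A3.** *Let $f\not\equiv0$ and $G$ be polynomials of degree $O(d)$ in a standard Gaussian vector $\zeta$, and put $F=\log|f|-G$. Then*

$$\Pr(\|\nabla F\|>\Lambda|F|)=O(d^2/\Lambda).$$

*Likewise, $\Pr(\|\nabla T\|>\Lambda\|T\|)=O(d^2/\Lambda)$ for every tensor-valued polynomial $T$ of degree $O(d)$.*

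**Proof.** Let $\zeta'$ be an independent copy of $\zeta$, and put $g(\varphi)=F(\zeta\cos\varphi+\zeta'\sin\varphi)$. Then $g'$ is a ratio of trigonometric polynomials of degree $O(d)$. We show that $|g'|\le\Lambda|g|$ outside a set of length $O(d^2/\Lambda)$. This is clear if $g'\equiv0$.

Otherwise, $|g'(\varphi)|$ is a constant times a product of $O(d)$ factors $|e^{\mathrm i\varphi}-\lambda|^{\pm1}$ with $\lambda\in\mathbb C$. By Rolle's theorem, $g$ has $O(d)$ zeros. Remove the angles within $2/\Lambda$ of a zero of $g$, and those for which $e^{\mathrm i\varphi}$ is within $Cd/\Lambda$ of some $\lambda$. The removed set has length $O(d^2/\Lambda)$.

Let $\varphi$ be a remaining angle. For large $C$, the function $g$ is smooth and has no zero within $2/\Lambda$ of $\varphi$, and $|g'|\ge|g'(\varphi)|/2$ there. Hence $|g(\varphi)|\ge|g'(\varphi)|/\Lambda$.

For each $\varphi$, the pair $(g,g')$ has the law of $(F(\zeta),\langle\nabla F(\zeta),\zeta'\rangle)$. Given $\zeta$, we have $|\langle\nabla F,\zeta'\rangle|\ge\|\nabla F\|$ with probability above $0.3$. This proves the first assertion.

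For the second, apply the first with $f=1$, $G=\langle\xi,T\rangle$ and $\Lambda/4$, where $\xi$ is an independent standard Gaussian tensor. Given $\zeta$, the Paley–Zygmund inequality shows that $\|\nabla G\|\ge\|\nabla T\|/2$ and $|G|\le2\|T\|$ hold together with probability above $0.1$. □

### Appendix A.4. Wide and Narrow Kernels

Let $\mathcal G_p$ be the event, concerning the sample and the frames, on which:

- Lemma A1 holds for a fraction $1-o(1)$ of the test points;
- the conclusion of Lemma A2 holds;
- all entries of all frames are at most $C\sqrt{\ell/p}$ in modulus.

Then $\Pr(\mathcal G_p)\to1$. Fix any sequence of outcomes in $\mathcal G_p$, of weights and of classifiers. Below, "with high probability" means with probability $1-o(1)$ over the test point.

Consider a score $e^{-G}f+b$ with $f\ne0$. If $b\ne0$, divide the score by $|b|$ and absorb $\log|b|$ into $G$. In every case, its sign is determined by the signs of $f$ and $F=\log|f|-G$. The classifier is therefore a function of the signs of at most three pairs $(f,F)$. Write

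$$f=\sum_if_iK_i,\qquad G=g_0+\sum_{1\le|\nu|\le s}g_\nu K^\nu,\qquad A=\nabla f-f\nabla G=f\nabla F.$$

A tilde means that each $K_i$ is replaced by $\tilde K_i$.

**Lemma A4.** *If $\sigma\le\sqrt d$, then with high probability $\operatorname{sgn}\tilde f=\operatorname{sgn}f\ne0$ and $\operatorname{sgn}\tilde F=\operatorname{sgn}F$.*

**Proof.** If $\theta_*=0$, then $\tilde K_i=K_i$, and the non-zero analytic function $f$ vanishes only on a null set. Otherwise put

$$\rho=\sigma d^{-3/4}\le d^{-1/4},\qquad\epsilon_0=\rho^{d/2},\qquad\epsilon_1=\rho^{\ell^5}.$$

Note that $\theta_*\ge\rho/p$ and that $p^C\epsilon_0=o(\epsilon_1^4)$ for every $C$.

By (A1), with high probability $|E_i|\le\sigma\ell^2$ for all $i$. Mixed partial derivatives of $E_i$ vanish. Thus, for a set $I$ of at most $r+1$ coordinates, Taylor's theorem gives

$$\partial_I\tilde K_i=\gamma_ie_{d-|I|}(E_i)\prod_{j\in I}\partial_jE_i=(1+O(\epsilon_0))\,\partial_IK_i.\tag{A3}$$

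For $I\subseteq B$ we also have $\partial_IK^\nu=(2\theta_*)^{|I|}K^\nu\prod_{j\in I}z_{\nu j}$.

At the test point, put $\alpha=\max_i|f_iK_i|$ and $\beta=\max_{\nu\ne0}|g_\nu K^\nu|$, with $\beta=0$ if $G$ is constant. Fix $j\in B$ and a set $J\subseteq B\setminus\{j\}$ of size $r$. Then $A_j=2\theta_*\sum_{\nu\in\mathcal N}c_\nu K^\nu$, where the $c_\nu$ do not depend on $\zeta_J$. The numbers $c_\nu K^\nu$ are the coefficients of the polynomial

$$\sum_if_iK_iz_{ij}Y_i-\Big(\sum_if_iK_iY_i\Big)\Big(\sum_{\nu\ne0}g_\nu K^\nu z_{\nu j}Y^\nu\Big)$$

in formal variables $Y_i$. The first part is linear and the second has no linear terms, so they cannot cancel.

For polynomials of bounded degree in $n$ variables, the largest coefficient and the Gaussian $L^2$ norm agree within a factor $p^C$. By (F1), that norm is multiplicative up to a constant. Lemma A1(a) now gives $\max_\nu|c_\nu K^\nu|\ge p^{-C}\alpha(1+\beta)$. By Lemma A1(c), there are $I,I'\subseteq J$ with

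$$|\partial_If|\ge2\epsilon_1\alpha,\qquad|\partial_{I'}A_j|\ge2\epsilon_1\alpha(1+\beta).$$

By (A3) and the product rule, adding tildes changes the left sides by at most $p^C\epsilon_0\alpha$ and $p^C\epsilon_0\alpha(1+\beta)$.

Conditionally on $(x_0,x^\circ)$, apply Lemma A3 to $\tilde F$ and to the derivatives of $\tilde f$ and $\tilde A_j$ of orders below $r$. Since $|\tilde f|\le2n\alpha$, with high probability

$$|\tilde f|\ge\Lambda^{-r}\epsilon_1\alpha\ge\epsilon_1^2\alpha,\qquad|\tilde F|\ge\frac{|\tilde A_j|}{\Lambda|\tilde f|}\ge\epsilon_1^2(1+\beta).$$

On the other hand, $|f-\tilde f|\le p^C\epsilon_0\alpha$ and $|G-\tilde G|\le p^C\epsilon_0\beta$. Hence $f/\tilde f=1+o(\epsilon_1^2)$ and $|F-\tilde F|=o(|\tilde F|)$. □

**Lemma A5.** *If $\sigma>\sqrt d$, there is a constant $C$ with the following property. With high probability, the signs of $f$ and $F$ do not change when each $\log K_i$ is perturbed by at most $\sigma\ell^{-C}$.*

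**Proof.** Put $q_i=\log K_i$ and $q_\nu=\sum_i\nu_iq_i$. Let $\lambda=\ell^{-C_1}$, where $C_1\ge30$ is any constant. Write $x_j=\hat x_j+\lambda\tau_j\zeta'_j$ on $B$ and $x_j=\hat x_j$ elsewhere, with $\zeta'$ standard Gaussian and independent of $\hat{\mathbf x}$. With $\hat q_\nu=\mathbb E(q_\nu\mid\hat{\mathbf x})$,

$$q_\nu=\hat q_\nu+\lambda\langle\mathbf u_\nu,\zeta'\rangle+|\nu|\lambda^2\Xi,\qquad\mathbf u_\nu=2\theta_*\sum_i\nu_i(\mathbf x_i-\hat{\mathbf x})_B,$$

where $\Xi=-\sum_{j\in B}\theta_j\tau_j^2(\zeta_j'^2-1)$ satisfies $\mathbb E\Xi^2\le2\sigma^2$.

By Lemma A1, with high probability $\|\mathbf u_\nu\|\le C\sigma$ and $\|\mathbf u_\nu-\mathbf u_\mu\|\ge\sigma\ell^{-5}$ for distinct $\nu,\mu\in\mathcal N\cup\{0\}$. Put $\eta=\lambda^{3/2}\sigma$, so that $\eta\gg\ell$. With high probability, we also have $(s+1)\lambda^2|\Xi|\le\eta$ and $\max_i|q_i-\hat q_i|\le\lambda\sigma\ell$. We need two observations.

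*Gap.* For any constants $\beta_\nu$ indexed by a subset of $\mathcal N$, the largest $\beta_\nu+q_\nu$ exceeds the others by $\eta$ with high probability. To see this, condition on $\hat{\mathbf x}$ and put

$$Z_\nu=\beta_\nu+\hat q_\nu+\lambda\langle\mathbf u_\nu,\zeta'\rangle,\qquad\Psi=3\eta\log\sum_\nu e^{Z_\nu/(3\eta)}.$$

The Laplacian of $\Psi$ in $\zeta'$ is $\lambda^2/(3\eta)$ times the total variance of $\mathbf u_\nu$ under probabilities proportional to $e^{Z_\nu/(3\eta)}$. It is non-negative, and it is at least $\lambda^2\sigma^2\ell^{-10}/(C\eta)$ when the two largest $Z_\nu$ are within $3\eta$. By Gaussian integration by parts, its mean is $\mathbb E\langle\zeta',\nabla\Psi\rangle\le C\lambda\sigma\sqrt\ell$. Such a near tie therefore has probability $O(\lambda^{1/2}\ell^{11})=o(1)$.

*Comparison.* Call a function of $q=(q_1,\dots,q_n)$ *stable* if, for some $C$, with high probability it varies by at most 1 on the cube of radius $\sigma\ell^{-C}$ about $q$. An index or a sign must be constant on the cube. If an index $\nu$ and a number $\beta$ are stable, then $|q_\nu-\beta|\gg\ell$ with high probability, and the sign and the log-modulus of $q_\nu-\beta$ are stable.

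Indeed, take $C_1$ so large that $\hat q$ lies in the cube, and evaluate $\nu$ and $\beta$ at $\hat q$. They are then functions of $\hat{\mathbf x}$, while $\lambda\langle\mathbf u_\nu,\zeta'\rangle$ has conditional standard deviation at least $\lambda\sigma\ell^{-5}\gg\eta$. Hence $|q_\nu-\beta|\ge\eta$ with high probability. The assertion follows on a smaller cube.

By the gap property, the index $i$ of the largest $|f_i|K_i$ and the index $\nu\ne0$ of the largest $|g_\nu|K^\nu$ are stable. On a suitable cube, $f=f_iK_i(1+o(1))$ and

$$F=\{q_i-\beta+o(1)\}-g_\nu e^{q_\nu}(1+o(1)),\qquad\beta=g_0-\log|f_i|.$$

The second term is absent if $G$ is constant. Apply the comparison first to $q_i$ and $\beta$, and then to $q_\nu$ and $\log|q_i-\beta|-\log|g_\nu|$. On a smaller cube, each term has constant sign and the same term dominates throughout. □

### Appendix A.5. Limits on a Plane

Let $\mathbb D\subset\mathbb R^2$ be the closed unit disc centred at $(0,R(0))$.

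**Lemma A6.** *Let $f\not\equiv0$ and $G$ be sequences of polynomials on $\mathbb R^2$ of degree $O(d)$, with $d\to\infty$. Put $F=\log|f|-G$ and $A=\nabla f-f\nabla G$. Suppose that, outside a subset of $\mathbb D$ of area $d^{-5}$,*

$$\|\nabla^{k+1}f\|\le d^{-2}|f|,\qquad\|\nabla^{sk+1}G\|\le d^{-2}(1+|F|),\qquad\|\nabla^hA\|\le d^{-2}|fF|.\tag{A4}$$

*Then, along a subsequence, $\operatorname{sgn}f$ and $\operatorname{sgn}F$ converge almost everywhere on $\mathbb D$ to the signs of functions of form (i) or (ii) in Theorem 1. The zero function is allowed.*

**Proof.** By (F4), a polynomial of degree $O(d)$ has at least half its maximum modulus on a set of area $d^{-4}/C$. Its supremum on $\mathbb D$ is thus at most twice its supremum outside any set of area $O(d^{-5})$. The same holds for tensor-valued polynomials.

Scale $f$ so that $\sup_{\mathbb D}|f|=1$, and shift $G$ so that $F$ is unchanged. This preserves (A4). The $L^2$ norm of $f$ on $\mathbb D$ is at least $d^{-2}/C$. By (F1), $|\log|f||\le Cd\log d$ outside a set of area $d^{-5}$. With $\Delta=\sup_{\mathbb D}|G|$, we obtain

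$$\sup\|\nabla^{k+1}f\|=o(1),\qquad\sup\|\nabla^{sk+1}G\|=o(1+\Delta).$$

By Taylor's theorem, along a subsequence $f$ converges uniformly to a non-zero polynomial $P$ of degree at most $k$. We pass to further subsequences as needed.

If $\Delta\to\infty$, then $G/\Delta\to Q$, a non-zero polynomial of degree at most $sk$. Thus $F/\Delta\to-Q$ almost everywhere.

If $\Delta$ is bounded, then $G\to Q$ with $\deg Q\le sk$. Unless $P^2e^{-2Q}\equiv1$, we get $\operatorname{sgn}F\to\operatorname{sgn}(P^2e^{-2Q}-1)$ almost everywhere.

In the remaining case $e^{2Q}$ is a polynomial, so $P=\pm1$ and $Q=0$. Then $F$ is eventually smooth on $\mathbb D$. Put $\mu=\max(\sup|F|,\sup\|A\|)$. If $\mu=0$ infinitely often, the limiting sign is that of the zero function. Otherwise (A4) gives $\sup\|\nabla^hA\|=o(\mu)$. Hence $A/\mu$ converges uniformly to a polynomial field of degree at most $h-1$, which is zero if $h=0$. Since $\nabla F=A/f$, the functions $F/\mu$ converge in $C^1$ to a polynomial of degree at most $h$. This polynomial is non-zero by the choice of $\mu$. □

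### Appendix A.6. Proof of Theorem 1

**Proof.** Suppose that the theorem fails. Then, along a sequence of values of $p$, there are outcomes in $\mathcal G_p$, weights and classifiers whose errors tend to zero.

Let $a$ be the index with $x_0\in\mathcal I_a$. The vector $\bar{\mathbf x}-\zeta$ is supported on $B$ and has independent centred coordinates of variance at most 2. Therefore

$$\mathbb E\|U_a^T(\bar{\mathbf x}-\zeta)\|^2\le Cp_0\ell/p\to0.$$

The boundary of $\Omega$ is a null set, so we may compute the label from $U_a^T\zeta$ instead of $U_a^T\bar{\mathbf x}$.

By a *plane* we mean a value of $(x_0,\ x^\circ,\ \zeta-U_aU_a^T\zeta)$. Its points are parametrized by $U_a^T\zeta$, which is conditionally $N(0,I_2)$. After passing to a subsequence, one of two cases holds.

*Case 1: $\sigma>\sqrt d$.* If $U_a$ is good and $\|\xi\|\le\ell$, then (A1) and Lemma A1(a) give

$$|E_i(\zeta+U_a\xi)-E_i(\zeta)|\le2\delta\sigma\ell^2+\theta_*\ell^2=o(\sigma\ell^{-C})$$

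for every $C$. By Lemmas A2 and A5, with high probability the classifier is constant on the disc $\mathbb D$ of the plane. Both $\mathbb D\cap\Omega$ and $\mathbb D\setminus\Omega$ have positive measure, so the error cannot tend to zero.

*Case 2: $\sigma\le\sqrt d$.* By Lemma A4, the error still tends to zero when each pair $(f,F)$ is replaced by $(\tilde f,\tilde F)$.

By the product rule, each term of $\nabla^h\tilde A$ is a tensor product of derivatives of at most $s+1$ functions $\tilde K_i$. Their total order is $h+1=(s+1)k+1$, so one of them has order at least $k+1$. Thus $\nabla^h\tilde A\in W_{h+1}$. In the same way, $\nabla^{k+1}\tilde f\in W_{k+1}$, and $\nabla^{sk+1}\tilde G\in W_{sk+1}$ if $s\ge1$. If $s=0$, then $\nabla\tilde G=0$.

Use $\nabla\tilde G=\nabla\tilde f/\tilde f-\nabla\tilde F$ and $\tilde A=\tilde f\nabla\tilde F$. Lemmas A2 and A3 show that, whenever $\tilde f\not\equiv0$ and outside an event of probability $O(d^{-8})$,

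$$\begin{aligned}\|(\nabla^{k+1}\tilde f)[U_a]\|&\le\delta\Lambda^{k+1}|\tilde f|,\\\|(\nabla^{sk+1}\tilde G)[U_a]\|&\le\delta\Lambda^{sk}\|\nabla\tilde G\|\le\delta\Lambda^{sk+1}(1+|\tilde F|),\\\|(\nabla^h\tilde A)[U_a]\|&\le\delta\Lambda^h\|\tilde A\|\le\delta\Lambda^{h+1}|\tilde f\tilde F|.\end{aligned}$$

The left sides are derivatives within the plane, and $\delta\Lambda^{h+1}\le d^{-2}$. By Markov's inequality, we can choose one plane for each $p$ so that the conditional errors tend to zero and all pairs satisfy the hypotheses of Lemma A6.

There are only finitely many functions of six signs. Lemma A6 therefore shows that the indicator of $\Omega$ agrees almost everywhere on $\mathbb D$ with a function of the signs of at most six functions of form (i) or (ii).

At each point of the graph of $R$ in the interior of $\mathbb D$, one of these functions that is not identically zero must vanish. Otherwise all six signs would be constant near that point. Some non-zero function $\Phi$ among them thus has infinitely many zeros on this arc. Since $t\mapsto\Phi(t,R(t))$ is analytic, $\Phi$ vanishes on the whole graph. This contradicts the hypothesis. □

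### Appendix A.7. Proof of Theorems 2 and 3

The constructions use the classical flat limit of Gaussian kernels [22,23].

**Lemma A7.** *Let $k\ge1$ and $n\ge p^{k+\varepsilon}$, and let $P_1,\dots,P_N$ be fixed polynomials on $\mathbb R^2$ of degree at most $k$. For any frames and almost every sample, there are common weights and linear forms $\hat P_1,\dots,\hat P_N$ in the $K_i$ such that $\hat P_j(\mathbf x)-P_j(U_a^T\bar{\mathbf x})\to0$ in probability over the test point. Here $x_0\in\mathcal I_a$.*

**Proof.** Let $\pi_a$ be the Bernstein polynomial of degree $L^5$ of the indicator of $\mathcal I_a$ on $[-L,L]$. On that interval, $\pi_a(x_0)=\Pr(Z\in\mathcal I_a)$, where $Z$ has mean $x_0$ and variance at most $L^{-3}$.

With probability $1-o(1)$, the point $x_0$ lies in $[-L,L]$ at distance at least $L^{-5/4}$ from every endpoint of the intervals. Chebyshev's inequality then gives $\sum_a|\pi_a(x_0)-\mathbf 1_{\mathcal I_a}(x_0)|\le2L^{-1/2}$. As $\bar{\mathbf x}$ is independent of $x_0$, it suffices to approximate each polynomial

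$$T(\mathbf x)=\sum_a\pi_a(x_0)P_j(U_a^T\bar{\mathbf x})=\sum_\beta T_\beta\,\mathbf x^\beta$$

pointwise, for fixed $p$.

Put $W=L^5+1$, $\theta_0=u$ and $\theta_1=\dots=\theta_p=u^W$. Let $\mathcal B$ consist of the multi-indices with $\beta_0+W(\beta_1+\dots+\beta_p)<(k+1)W$. It contains all multi-indices that occur in $T$, and

$$|\mathcal B|\le(k+1)W\binom{p+k}{k}\le n$$

for large $p$. Almost surely, the matrix $(\mathbf x_i^\beta)$ has rank $|\mathcal B|$. We can thus solve

$$\sum_ic_i\mathbf x_i^\beta=\beta!\,T_\beta/(2\theta)^\beta\qquad(\beta\in\mathcal B)$$

with $c_i=O(u^{1-(k+1)W})$ as $u\to0$. Expanding the exponentials gives

$$\sum_ic_i\exp\Big(2\sum_j\theta_jx_{ij}x_j\Big)=T(\mathbf x)+O(u).$$

Multiplication by $\exp(-\sum_j\theta_jx_j^2)$, which tends to 1, turns the left side into a linear form in the $K_i$. □

**Proof of Theorem 2.** (a) Take $k=k^*-1$, so that $(s+1)k<m$. A polynomial that vanishes on the graph of $R$ is divisible by $v-R(t)$, which has degree $m$. This excludes form (i). It also shows that a polynomial of degree below $m$ that is constant on the graph is constant everywhere.

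If $P^2e^{-2Q}=1$ on the graph, then $e^{2Q(t,R(t))}$ is a polynomial in $t$. Hence $Q$ and $P$ are constant on the graph, and so everywhere. The function $P^2e^{-2Q}-1$ is then identically zero, which excludes form (ii). Theorem 1 applies.

(b) Take $k=k^*$. For $s=0$, apply Lemma A7 to $v-R(t)$.

Let $s\ge1$. Adding a small multiple of $t^{(s+1)k}$ to $R$ changes the label with arbitrarily small probability, so we may assume that $\deg R=(s+1)k$. Matching the top $k+1$ coefficients gives

$$R=\lambda P^{s+1}+R_0,\qquad\lambda\ne0,\quad\deg P=k,\quad\deg R_0<sk.$$

Put $\chi=(-1)^{s+1}/\{(s+1)\lambda\}$ and

$$f=e\,(1+uP),\qquad G=1+\sum_{j=1}^s\frac{(-1)^{j-1}(uP)^j}{j}-\chi u^{s+1}(v-R_0).$$

Then $f$ has degree $k$. Since $G$ has degree at most $sk$, it is a polynomial of degree at most $s$ in the monomials of degree at most $k$. Pointwise, as $u\downarrow0$,

$$\log f-G=\chi u^{s+1}\{v-R(t)\}+O(u^{s+2}).$$

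For small fixed $u$, the function $\operatorname{sgn}(\chi)(e^{-G}f-1)$ is therefore non-zero with the correct sign outside a set of arbitrarily small Gaussian measure. It depends continuously on those monomials. Replacing them by the linear forms of Lemma A7 gives a score of order $s$ and adds $o(1)$ to the error.

For $s=1$, put $D=G/\kappa$. Since $G\to1$ as $u\to0$, we have $e^{-\kappa|D|}=e^{-G}$ outside a set of arbitrarily small probability. □

**Proof of Theorem 3.** Put $f=e^Tv$ and $D=(t+T)/\kappa$. Whenever $t>-T$, we have $e^{-\kappa|D|}f-1=e^{-t}v-1$, which has the correct sign. Take $T$ large and apply Lemma A7 with $k=1$.

For $s=0$, both forms in Theorem 1 are polynomials. No non-zero polynomial vanishes on the graph of $e^t$, so Theorem 1 applies for every $k$. □
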